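# Adagrad Can Diverge Where Its Adam Twin Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Adagrad need not converge under the assumptions that give its $O(\ln(N)/\sqrt N)$ bound on the averaged squared gradient. We exhibit a coercive, real-analytic function of two variables, with bounded derivatives of every order, on which additive coin-flip noise drives the loss to infinity. Adam with $\beta_2=1-1/n$ and step size $\alpha/\sqrt n$ is the same algorithm with the stability constant $\epsilon$ replaced by $\epsilon n$. We prove that its loss converges and its gradient vanishes almost surely whenever the Hessian is Hölder continuous, with no assumption on the iterates or the critical values. We then find the exact thresholds between the two algorithms, using the constant $\epsilon n^\theta$ with $0\le\theta\le1$. On objectives with $p$ bounded derivatives, the gradient always vanishes if and only if $\theta=1$ and $p>2$. For $2\le p\le3$, the loss always converges if and only if $\theta>2/p$. The results hold for every learning rate and every heavy-ball momentum parameter.

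## 1 Introduction

Adagrad (Duchi et al., 2011; McMahan & Streeter, 2010) and Adam (Kingma & Ba, 2015) give each coordinate its own step size. Défossez et al. (2022) analyzed them together on smooth, lower bounded objectives with bounded stochastic gradients. They obtained the rate $O(\ln(N)/\sqrt N)$ for Adagrad, showed that a suitably tuned Adam has the same bound, and described the two algorithms as twins.

Their bound concerns an iterate drawn at random from the trajectory, whereas in practice one keeps the last iterate. The proof lets the loss increase by the sum of the squared updates, which can be of order $\ln N$. It therefore leaves open whether the loss converges, or even stays bounded.

We show that the loss of Adagrad can grow like $\ln n$ forever, and that bounding more derivatives does not prevent this. The cause is the coordinate-wise step size. A coordinate without noise keeps a large step size, which lets it convert the fluctuations of a noisy coordinate into steady uphill motion.

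We also show that the twins part ways here. Adagrad adds $\epsilon$ to the sum of the squared gradients, and Adam adds it to their average. This makes no difference to the order of the known bounds. Yet the second choice gives almost sure convergence as soon as the Hessian is Hölder continuous. For a Lipschitz Hessian, we find that the loss always converges exactly when the power of $n$ multiplying $\epsilon$ exceeds $2/3$.

**Outline.** Section 2 gives the setting and Section 3 reviews earlier work. Section 4 states and discusses the theorems. The negative results are proved in Section 5 and the positive ones in Section 6.

## 2 Setup

### 2.1 Notation

We minimize $F:\mathbb R^d\to\mathbb R$ using i.i.d. copies $(f_n)$ of a random function $f$ with $\mathbb E[\nabla f(x)]=\nabla F(x)$. We write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $f_1,\dots,f_n$, and
$$g_n=\nabla f_n(x_{n-1}),\qquad G_n=\nabla F(x_{n-1}).$$
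The Euclidean norm is $|\cdot|$. The positive constants $c,C$ may change from line to line, and $\tilde O$ hides powers of logarithms.

### 2.2 Adaptive methods

Let $\alpha,\epsilon>0$, $0\le\beta_1<1$ and $0\le\theta\le1$. Starting from $x_0$ and $m_0=v_0=0$, we set
$$
\begin{aligned}
m_{n,i}&=\beta_1m_{n-1,i}+(1-\beta_1)g_{n,i},\qquad v_{n,i}=v_{n-1,i}+g_{n,i}^2,\\
x_{n,i}&=x_{n-1,i}-\eta_{n,i}m_{n,i},\qquad\qquad\ \ \eta_{n,i}=\frac{\alpha}{\sqrt{\epsilon n^\theta+v_{n,i}}}.
\end{aligned}\tag{1}
$$
For $\theta=0$ this is Adagrad, with heavy-ball momentum if $\beta_1>0$. For $\theta=1$, putting $\hat v_n=v_n/n$ gives
$$\hat v_{n,i}=\Big(1-\frac1n\Big)\hat v_{n-1,i}+\frac1ng_{n,i}^2,\qquad x_{n,i}=x_{n-1,i}-\frac{\alpha}{\sqrt n}\frac{m_{n,i}}{\sqrt{\epsilon+\hat v_{n,i}}}.$$
This is Adam with the tuning of Défossez et al. (2022, Section 4.3), the horizon being replaced by the current iteration. As in that work, there is no corrective term for $m_n$. We call it the *Adam twin*.

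Since $|m_{n,i}|\le\sqrt{v_{n,i}}$, each coordinate moves by at most $\alpha$ per step. We handle momentum with the usual auxiliary sequence (Yang et al., 2016; Chen et al., 2019). Let $D_n=\operatorname{diag}(\eta_{n,i})$ and $\tilde x_n=x_n-\frac{\beta_1}{1-\beta_1}D_nm_n$. Then for $n\ge2$,
$$\tilde x_n=\tilde x_{n-1}-D_{n-1}g_n+e_n,\qquad e_n=\frac{(D_{n-1}-D_n)m_n}{1-\beta_1}.\tag{2}$$

### 2.3 Assumptions

Let $p\ge2$, and write $p=k+\nu$ with $k$ an integer and $0<\nu\le1$. A problem is *$p$-smooth* if:

1. $F$ is bounded below;
2. for some $R$ and every $x$, $\|\nabla f(x)\|_\infty\le R$ almost surely;
3. the derivatives of $F$ of orders $1,\dots,k$ are bounded, and the last one is uniformly $\nu$-Hölder.

The case $p=2$ is the setting of Défossez et al. (2022), and $p=3$ adds a Lipschitz Hessian. A problem is *$\infty$-smooth* if it is $p$-smooth for every $p$.

Our counterexamples use only *coin-flip noise*: $f(x)=F(x)+\xi\langle a,x\rangle$, where $a$ is a coordinate vector and $\xi$ takes two opposite values with equal probability.

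## 3 Related work

Bounds on the averaged or best gradient norm are known for scalar Adagrad (Ward et al., 2019) and for coordinate-wise methods (Chen et al., 2019; Zou et al., 2019; Défossez et al., 2022). They do not control the last iterate.

For SGD, Bertsekas & Tsitsiklis (2000) proved almost sure convergence of the loss and the gradient without assuming bounded iterates. They need square summable step sizes, which excludes $1/\sqrt n$. The ODE method allows larger steps, under conditions on the boundedness of the iterates and on the critical values (Benaïm, 1999; Mertikopoulos et al., 2020).

Li & Orabona (2019) study a delayed Adagrad whose exponent $1/2$ is increased, so that the squared updates are summable. They state scalar and coordinate-wise convergence results. Their scalar proof uses that the gradient changes by at most a multiple of the step size at each iteration. This can fail coordinate by coordinate, which Theorem 2(a) exploits. Barakat & Bianchi (2021) and Gadat & Gavra (2022) treat related methods under stability assumptions or modified schedules.

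The closest positive results are those of Jin et al. (2022) and Jin et al. (2024). The latter prove almost sure convergence for scalar Adagrad and a version of RMSProp. Among other conditions, they require the gradient to stay away from zero at infinity. Theorem 3 makes no such requirement and uses the regularity of the Hessian instead.

On the negative side, Reddi et al. (2018) showed that Adam with a fixed $\beta_2$ can fail because its step size is correlated with a skewed gradient. That correlation plays no role in our examples. Besançon & Le (2026) give a smooth function on which the iterates of Adagrad have no limit, and Ou & Wang (2026) rule out a universal last-iterate rate on convex problems. We know of no published example in which the loss of Adagrad diverges under the assumptions of Section 2.3.

Our main construction borrows the idea of a ratchet working between two temperatures (Feynman et al., 1963; Reimann, 2002), and we analyze it with a perturbed test function (Kushner & Yin, 2003). Our convergence proof treats the positive and negative eigenspaces of a frozen Hessian separately, an idea used for SGD by Fang et al. (2019).

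## 4 Main results

### 4.1 Theorems

We use the convention $2/0=\infty$.

**Theorem 1 (Divergence of the loss).** *Let $\alpha,\epsilon>0$ and $\theta\in[0,1]$. There are a constant $c>0$ and a $(2/\theta)$-smooth problem on $\mathbb R^2$, with coin-flip noise and a coercive real-analytic $F$, with the following property. For every $\beta_1\in[0,1)$ and $\delta>0$, there is a non-empty open set of starting points from which*
$$\mathbb P\big[F(x_n)\ge c\ln n\ \text{ for all }n\ge1\big]\ge1-\delta .$$
*In particular, the loss of Adagrad can diverge on an $\infty$-smooth problem.*

**Theorem 2 (Non-convergence of the gradient).** *Fix any hyper-parameters in (1) and $\delta>0$. Each of the following holds for some problem with coin-flip noise, some starting point and some $c>0$.*

*(a) If $\theta<1$, the problem is $\infty$-smooth on $\mathbb R^2$, and $\limsup_n|\nabla F(x_n)|\ge c$ with probability at least $1-\delta$.*

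*(b) For any $\theta$, the problem is $(2/\theta)$-smooth on $\mathbb R^3$, and with probability at least $1-\delta$ we have $|\nabla F(x_n)|\ge c$ along an infinite deterministic sequence of times.*

**Theorem 3 (Convergence).** *Let $2<p\le3$ and $2/p<\theta\le1$. On every $p$-smooth problem, for all $\alpha,\epsilon,\beta_1$ and $x_0$, we have $\sup_n\mathbb E[F(x_n)]<\infty$, and $F(x_n)$ has a finite limit almost surely. If $\theta=1$, then also $\nabla F(x_n)\to0$ almost surely and in mean square.*

Together these give the following characterization.

**Corollary 4 (Exact thresholds).** *Fix any hyper-parameters in (1).*

*(a) For $2\le p\le3$, the loss converges almost surely on every $p$-smooth problem, from every starting point, if and only if $\theta>2/p$.*

*(b) For $2\le p\le\infty$, the gradient tends to zero almost surely on every $p$-smooth problem, from every starting point, if and only if $\theta=1$ and $p>2$.*

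The proof of Theorem 3 also gives a criterion for unmodified Adagrad.

**Theorem 5 (Adagrad when every accumulator grows).** *Run Adagrad, with any momentum, on a $p$-smooth problem with $2<p\le3$, and let $2/p<\theta'\le1$. Almost surely on the event $\{\liminf_nn^{-\theta'}\min_iv_{n,i}>0\}$, the loss has a finite limit. If $\theta'=1$, the gradient also tends to zero on this event.*

### 4.2 Analysis of the results

**Where $2/p$ comes from.** The following heuristic guides the construction. In a quadratic well, a noisy coordinate holds an energy of order $n^{-1/2}$, which is renewed every $\sqrt n$ steps. Attach it by a spring to a noiseless coordinate that lies on a slope with asymmetric teeth of height $n^{-1/2}$. Fluctuations in one direction pull this coordinate over a tooth, while those in the other direction are mostly blocked. Climbing one tooth every $\sqrt n$ steps raises the loss by $1/n$ per step, hence by $\ln n$ in total.

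With step size $\mu$, crossing a tooth of width $w$ takes $w^2\sqrt n/\mu$ steps. We therefore need $w^2\lesssim\mu\approx n^{-\theta/2}$. The $p$-th derivative of the tooth is of order $n^{-1/2}w^{-p}$, and it can stay bounded exactly when $\theta p\le2$.

**Growth of the loss.** Lemma 6.1 below gives $\mathbb E[F(x_n)]=O(\ln n)$ on every $2$-smooth problem. Theorem 1 thus attains the largest possible order.

**Scope.** The iterates in our examples escape along a valley whose slope tends to zero, so weight decay would destroy these constructions. The results are asymptotic, and the constants in Theorem 3 depend on the dimension.

### 4.3 Adam and Adagrad are not identical twins

Lemma 6.1 gives every algorithm in (1) the same $O(\ln(N)/\sqrt N)$ bound on the averaged squared gradient. Their last iterates behave differently:

| Method | Lipschitz gradient | Lipschitz Hessian |
|---|---|---|
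| $0\le\theta\le2/3$, including Adagrad | loss can diverge | loss can diverge |
| $2/3<\theta<1$ | loss can diverge | loss converges, gradient need not vanish |
| Adam twin, $\theta=1$ | loss can diverge | loss converges, gradient vanishes |

In particular, the Adam twin converges on the very problem on which Theorem 1 makes Adagrad diverge. Besides preventing division by zero, $\epsilon$ limits the ratio between the step sizes of different coordinates, and this ratio determines whether extra smoothness helps.

## 5 Proofs of non-convergence

Replacing $f(x)$ by $\alpha\sqrt\epsilon f(x/\alpha)$ reduces the proofs to $\alpha=\epsilon=1$. We write $x=(s,y)$ and take
$$f(s,y)=F(s,y)+\xi y,\qquad \xi=\pm2 .$$
The step sizes of $s$ and $y$ are denoted by $\mu_n$ and $\eta_n$. Our planar examples have $|\partial_yF|\le1$, so $1\le g_{n,2}^2\le9$. Hence $(10n)^{-1/2}\le\eta_n\le n^{-1/2}$ and $\eta_n-\eta_{n+1}=O(n^{-3/2})$. By (2),
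$$\tilde y_{n+1}=\tilde y_n-\eta_n\big(\partial_yF(x_n)+\xi_{n+1}\big)+O(n^{-3/2}),\qquad \tilde y_n=y_n+O(n^{-1/2}).\tag{3}$$
We put $\rho_n=n^{-1/4}\ln n$.

### 5.1 Technical lemmas

**Lemma 5.1 (uniform martingale bound).** *Let $(\Delta_k)$ be martingale differences with $|\Delta_k|\le Cc_k$, where the $c_k>0$ are deterministic. With probability at least $1-\sum_{n\ge n_0}2n\,e^{-\ln^2n/(2C^2)}$,*
$$\Big|\sum_{k=m+1}^n\Delta_k\Big|\le\ln n\,\Big(\sum_{k=m+1}^nc_k^2\Big)^{1/2}\qquad\text{for all }n\ge n_0,\ 1\le m<n.\tag{4}$$

*Proof.* Apply Azuma's inequality and a union bound. ∎

This probability tends to one as $n_0\to\infty$.

**Lemma 5.2 (a restoring force confines the noise).** *Let $(z_k)$ and $(\Delta_k)$ be real sequences with $|z_{n_1}|\le C$. For $n_1\le k<n$, suppose that $|z_{k+1}-z_k|\le\rho_k$ and that*
$$|z_k|\ge\rho_k\ \Longrightarrow\ \operatorname{sign}(z_k)\,(z_{k+1}-z_k+\Delta_{k+1})\le-c\rho_k/\sqrt k .$$
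*Suppose also that the inequalities (4) hold at $n$ with $c_k=k^{-1/2}$. If $n$ is large in terms of $c,C,n_1$, then $|z_n|\le C'\rho_n$, where $C'$ depends only on $c$.*

*Proof.* By symmetry we may assume $z_n\ge\rho_n$. Let $m\ge n_1$ be the smallest index such that $z_k\ge\rho_k$ for all $k\in[m,n]$. Either $m=n_1$, or $z_m\le2\rho_{m-1}$. Moreover,
$$z_n\le z_m-c\sum_{k=m}^{n-1}\frac{\rho_k}{\sqrt k}+\ln n\,\Big(\sum_{k=m+1}^n\frac1k\Big)^{1/2}.$$
If $m\le n/2$, the right side is at most $O(\ln^{3/2}n)-c'n^{1/4}<0$, which is impossible. Otherwise, with $l=(n-m)/\sqrt n$, it is at most $\rho_n(3-cl+\sqrt{2l})\le C'\rho_n$. ∎

The next lemma contains the ratchet. The variables $\omega$ and $u$ will be rescaled positions of the noiseless and noisy coordinates. The number $M$ will be the ratio of their effective step sizes, for which only a lower bound is needed.

**Lemma 5.3 (a test function with positive drift).** *There exist $c_0,\ell\in(0,1)$, an $\ell$-periodic trigonometric polynomial $S$, and a function $\Psi(\omega,u)$ with bounded derivatives of orders $1,2,3$, with the following properties. Writing $Z=u-\omega$, we have $|\Psi-\omega|\le C(1+|Z|)$ and*
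$$-Z\,\partial_u\Psi+\vartheta\,\partial_u^2\Psi+M\big(Z-\ell-S'(\omega)\big)\partial_\omega\Psi\ \ge\ c_0\tag{5}$$
*for all $(\omega,u)\in\mathbb R^2$, $\vartheta\in[2,16]$ and $M\ge\ell^{-4}$.*

*Proof.* Choose a smooth $q$ whose derivative is a small bump supported in $[-1,3]$, with $0\le q'\le1/2$, $|q''|\le1/64$, and $q''>0$ on $(-1,1)$. There is $c_0\in(0,1/8]$ such that
$$\tfrac12E_++\vartheta q''(E)\ge2c_0\qquad\text{for all }E\ge-\tfrac12,\ \vartheta\in[2,16].\tag{6}$$
Indeed, the left side is at least $1/4$ for $E\ge1$, and it is continuous and positive on the remaining compact set.

Put $\ell=c_0/21$ and $K=\lceil5/\ell\rceil$. Define $S$ by $S(0)=0$ and
$$S'(\omega)=\ell-\frac\ell K\Big|\sum_{j=0}^{K-1}e^{2\pi ij\omega/\ell}\Big|^2 .$$
Then $S'$ has mean zero, $\ell+S'\le2\ell$ everywhere, and $\ell+S'(0)<-4$.

Let $\sigma$ be a smooth non-decreasing staircase with $\sigma(0)=0$ and $\sigma(\omega+\ell)=\sigma(\omega)+\ell$, which increases only where $\ell+S'<-4$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,2]$ and to $1$ on $[4,\infty)$, with $0\le\chi'\le1$. Set
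$$E=\sigma(\omega)-u,\qquad \Psi=u+q(E)-\ell^2\int_0^Z\chi(t/\ell)\,dt .$$
The bounds on $\Psi$ and its derivatives are immediate. We have $|E+Z|\le\ell$ and
$$
\begin{aligned}
\partial_u\Psi&=1-q'(E)-\ell^2\chi(Z/\ell),\qquad \partial_u^2\Psi=q''(E)-\ell\chi'(Z/\ell),\\
\partial_\omega\Psi&=q'(E)\sigma'(\omega)+\ell^2\chi(Z/\ell).
\end{aligned}
$$
Where $q'(E)\sigma'(\omega)\ne0$, we have $Z\ge-4>\ell+S'(\omega)$. Where $\chi(Z/\ell)\neq0$, we have $Z\ge2\ell\ge\ell+S'(\omega)$. The last term of (5) is therefore never negative.

If $Z\ge4\ell$, that term is at least $M\ell^2Z/2$, the first term is at least $-Z$, and the second is non-negative. Their sum is at least $4\ell(\ell^{-2}/2-1)\ge c_0$.

If $Z<4\ell$, then $E\ge-1/2$. Considering $Z\le0$ and $Z>0$ separately gives $-Z\partial_u\Psi\ge E_+/2-5\ell$. Also $\vartheta\partial_u^2\Psi\ge\vartheta q''(E)-16\ell$. By (6), the sum is at least $2c_0-21\ell=c_0$. ∎

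### 5.2 Proof of Theorem 1

**The objective.** Take $c_0,\ell,S$ from Lemma 5.3. Put $\kappa=4/c_0$, $A=16\kappa\ell^{-4}$, $\gamma=2/(2-\theta)$ and $\langle s\rangle=\sqrt{9+s^2}$. Define
$$\Omega(s)=\begin{cases}\langle s\rangle\ln^2\langle s\rangle&\text{if }\theta=0,\\ A\langle s\rangle^\gamma&\text{if }\theta>0,\end{cases}\qquad\phi(s)=\sqrt{\Omega(s)/\kappa},$$
$$F(s,y)=\sqrt{1+(y-\phi(s))^2}+\frac1{4\kappa}\left(\ell\ln\Omega(s)+\frac{S(\Omega(s))}{\Omega(s)}\right).\tag{7}$$
The three terms are the spring, the slope and the teeth.

This function is real-analytic and coercive. The functions $\phi$ and $\ln\Omega$ have bounded derivatives of all positive orders, so only the teeth can limit the smoothness. For $\theta=0$, all their derivatives are $\tilde O(1/\langle s\rangle)$.

For $\theta>0$, their $k$-th derivative is $O(\langle s\rangle^{a_k})$, where $a_k=k(\gamma-1)-\gamma=\gamma(k\theta/2-1)$. Write $2/\theta=k+\nu$ as in Section 2.3. Over a distance $t\le1$, the $k$-th derivative changes by at most
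$$C\min\big(\langle s\rangle^{a_k},\ t\langle s\rangle^{a_{k+1}}\big)\le Ct^\nu,$$
because $(1-\nu)a_k+\nu a_{k+1}=0$. The problem is thus $(2/\theta)$-smooth.

Write $\omega=\Omega(s)$ and $z=y-\phi(s)$. Then $\partial_yF=z/\sqrt{1+z^2}$ and
$$-\partial_sF=\frac{\Omega'(s)}{4\kappa\omega}J,\qquad J=2\sqrt{\kappa\omega}\,\partial_yF-\ell-S'(\omega)+\frac{S(\omega)}\omega .\tag{8}$$
In particular,
$$-\partial_sF=\phi'(s)\big(\partial_yF+O(\omega^{-1/2})\big).\tag{9}$$

Let $T=\inf\{n:\kappa\omega_n<\sqrt n\}$. We will show that $T=\infty$ with probability at least $1-\delta$.

We choose a large $n_0$, and then any starting point with $|z_0|<1$ and $s_0$ sufficiently large. Since steps have length at most one, we can ensure that $s_n\ge n_0$ and $\kappa\omega_n>2\sqrt n$ for all $n\le e^{n_0}$. For the same reason, $s_n$ is large and positive and $\omega_n\ge c\sqrt n$ for all $n\le T$. The constants below do not depend on $n_0$ or $s_0$.

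**Step 1: the spring stays short.** For $2\le n\le T$ and $|s-s_n|\le1$,
$$0<\phi'(s)\le\begin{cases}Cn^{-1/4}\ln^2n&\text{if }\theta=0,\\ Cn^{-(1-\theta)/4}&\text{if }\theta>0.\end{cases}\tag{10}$$
By (9), the same bound holds for $|\partial_sF(x_n)|$, and hence for the geometric average $|m_{n+1,1}|$. Since $\mu_n\le n^{-\theta/2}$, it follows that
$$|\phi(s_{n+1})-\phi(s_n)|+|z_{n+1}-z_n|=\tilde O(n^{-1/2}).\tag{11}$$

Let $\tilde z_n=\tilde y_n-\phi(s_n)=z_n+O(n^{-1/2})$. Suppose that $n<T$ exceeds a large constant $n_1$ and that $\tilde z_n\ge\rho_n$. By (11), $z_k\ge\rho_n/2$ for $n-\ln^2n\le k\le n$. By (9), $\partial_sF(x_k)\le0$ at these times. Older gradients have total weight $O(n^{-2})$ in the momentum, so $\phi(s_{n+1})\ge\phi(s_n)-O(n^{-2})$. With (3), this gives
$$\tilde z_{n+1}-\tilde z_n+\eta_n\xi_{n+1}\le-c\rho_n/\sqrt n .$$
The case $\tilde z_n\le-\rho_n$ is symmetric. Also $\tilde z_{n_1}=O(1)$, since $\phi$ is Lipschitz.

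We apply Lemmas 5.1 and 5.2 with $\Delta_k=\eta_{k-1}\xi_k$. For $n_0$ large, with probability at least $1-\delta/2$,
$$|z_k|\le C_1\rho_k\tag{12}$$
for all finite $k$ with $n_0\le k\le T$.

Call a time $n$ *low* if $n\le T$, $\kappa\omega_n\le2\sqrt n$, and (12) holds for $n_0\le k\le n$. This property is determined by $f_1,\dots,f_n$. A low time exceeds $e^{n_0}$ and has $\omega_n$ of order $\sqrt n$.

**Step 2: the noiseless coordinate keeps a large step size.** Let $n<T$ be low, and put
$$M_n=\frac{\mu_{n+1}\Omega'(s_n)^2}{4\kappa\omega_n\eta_n}\ \ge\ \frac18\mu_{n+1}\Omega'(s_n)^2 .$$
We claim that
$$\ell^{-4}\le M_n=\tilde O(1).\tag{13}$$
The upper bound follows from $\mu_{n+1}\le n^{-\theta/2}$ and $\Omega'(s_n)=\tilde O(n^{\theta/4})$.

For the lower bound, (9) and (12) give $|\partial_sF(x_k)|\le C\phi'(s_k)\rho_k$ for $n_0\le k\le n$. Earlier gradients contribute at most $Cn_0\le C\ln n$ to $v_{n+1,1}$. We now use (10).

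- If $\theta=0$, then $v_{n+1,1}\le C\ln^7n$ and $\Omega'(s_n)\ge c\ln^2n$. So $M_n\ge c\sqrt{\ln n}$.
- If $\theta>0$, then $v_{n+1,1}=\tilde O(n^{\theta/2})$, so $\mu_{n+1}\ge n^{-\theta/2}/2$. Also $\Omega'(s_n)^2\ge A^{2/\gamma}\omega_n^\theta\ge An^{\theta/2}/\kappa$. So $M_n\ge A/(16\kappa)$.

This proves (13) for $n_0$ large.

**Step 3: the dynamics at low times.** Put $u_n=\kappa\tilde y_n^2$ and $Z_n=u_n-\omega_n$. At a low time,
$$Z_n=2\sqrt{\kappa\omega_n}\,z_n+\tilde O(n^{-1/4})=\tilde O(1),\qquad J(x_n)=Z_n-\ell-S'(\omega_n)+\tilde O(n^{-1/4}).$$

For $n/2\le k\le n+1$, the gradient bound in Step 2 gives $|s_k-s_{k-1}|=\tilde O(n^{-1/2-\theta/4})$. Thus, over the last $\ln^2n$ steps and the next one, $\omega$ changes by $\tilde O(n^{-1/2})$. Over the same period, $\Omega'$ and $\Omega'/\omega$ change by a factor $1+\tilde O(n^{-1/2})$, and $J$ changes by $\tilde O(n^{-1/4})$ because of (11).

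We may therefore replace the momentum in the update of $s$ by the current gradient (8), which gives
$$\omega_{n+1}-\omega_n=\eta_nM_n\big(Z_n-\ell-S'(\omega_n)\big)+\tilde O(n^{-3/4}).\tag{14}$$
Next, $\kappa\tilde y_n=\sqrt{\kappa\omega_n}+\tilde O(n^{-1/4})$, so (3) gives
$$u_{n+1}-u_n=-\eta_nZ_n-2\sqrt{\kappa\omega_n}\,\eta_n\xi_{n+1}+\tilde O(n^{-3/4}).\tag{15}$$
The noise term in (15) has conditional variance $2\eta_n\vartheta_n$, where $\vartheta_n=8\kappa\omega_n\eta_n$. If $n<T$ is low, then $\vartheta_n\in[2,16]$.

Let $\Psi_n=\Psi(\omega_n,u_n)$. The increments (14) and (15) are $\tilde O(n^{-1/2})$ and $O(n^{-1/4})$. By Taylor's formula, $\mathbb E_n[\Psi_{n+1}]-\Psi_n$ equals $\eta_n$ times the left side of (5), up to $\tilde O(n^{-3/4})$. By (13) and Lemma 5.3, every low $n<T$ satisfies
$$\mathbb E_n[\Psi_{n+1}]-\Psi_n\ge\frac{c_0}{4\sqrt n}\ge\frac2\kappa\big(\sqrt{n+1}-\sqrt n\big).\tag{16}$$

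**Step 4: conclusion.** Let $\Delta_{n+1}=\Psi_{n+1}-\mathbb E_n[\Psi_{n+1}]$ if $n<T$ is low, and $\Delta_{n+1}=0$ otherwise. Lemma 5.1 applies with $c_k=k^{-1/4}$. With probability at least $1-\delta$, both (4) for this martingale and (12) hold.

Suppose that $T<\infty$ on this event. Then $T$ is low. Let $m$ be the first time such that all times in $[m,T]$ are low. We have $\kappa\omega_{m-1}>2\sqrt{m-1}$, and $|\omega_m-\omega_{m-1}|\le1$ by Step 3. Also $\Psi_n=\omega_n+\tilde O(1)$ at low times. Summing (16) from $m$ to $T-1$ gives
$$\kappa\omega_T\ge2\sqrt T-\tilde O(T^{1/4})>\sqrt T,$$
a contradiction.

Hence $\omega_n\ge\sqrt n/\kappa$ for all $n$. The spring term in (7) is at least one, which absorbs the lower order terms, so $F(x_n)\ge\frac{\ell}{8\kappa}\ln n$. ∎

### 5.3 Proof of Theorem 2

Let $b:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

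We use one observation in both parts. Suppose that the gradients of a noiseless coordinate $i$ have all been negative and bounded up to time $n$. Then its $n$-th step is at least
$$(1-\beta_1)\eta_{n,i}|g_{n,i}|\ge c|g_{n,i}|/\sqrt n.\tag{17}$$
If from then on its gradient is a continuous, bounded, negative function of that coordinate alone, the coordinate therefore tends to $+\infty$.

**Part (a).** Here the noiseless coordinate crosses regions of large $\partial_yF$ before $y$ can react. For positions $T_1\ge8$ and $T_{i+1}\ge T_i+8$ to be chosen, let
$$F_j=\frac{\sqrt{1+y^2}}2-\arctan s+\sum_{i=1}^j\left(\frac{b(s-T_i)\sin y}2-2^{-i}\int_{-\infty}^sb\Big(\frac{t-T_i}2\Big)dt\right).$$
The limit $F=F_\infty$ defines an $\infty$-smooth problem. Put $r_i=2^{-i}/(10\|b'\|_\infty)$. If $|s-T_i|\le2$ and $|y|\le r_i$, then $\partial_sF\le-2^{-i-1}$. If moreover $|s-T_i|\le1$, then $\partial_yF\ge1/4$. Outside the strips $|s-T_i|\le2$, we always have $\partial_sF<0$.

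Run the algorithm on every $F_j$ from the origin, with the same noise. Let $\mathcal A_j$ be the event that the run on $F_j$ has these properties:

- all its $s$-gradients are negative, and $s_n\to\infty$;
- it visits $\{|s-T_i|\le1,\ |y|\le r_i\}$ for each $i\le j$.

We have $\mathbb P[\mathcal A_0]=1$. On $\mathcal A_j$, the $s$-gradient tends to zero, so $v_{n,1}=o(n)$. Also $y_n\to0$ almost surely on this event, by (3) and Lemmas 5.1 and 5.2.

Work on $\mathcal A_j$ and let $T_{j+1}\to\infty$. Let $m$ be the first time that the run on $F_{j+1}$ has $s_m\ge T_{j+1}-2$. The two runs agree until $s$ reaches $T_{j+1}-4$, and their $y$-coordinates agree until time $m$. By (17), the steps in between add $O(\sqrt m)$ to $v_{m,1}$. Therefore $m\to\infty$, $y_m\to0$ and $v_{m,1}=o(m)$.

During the next $\lfloor r_{j+1}\sqrt m/6\rfloor$ steps, $y$ moves by at most $r_{j+1}/2$, so $|y|\le r_{j+1}$. Since $\theta<1$, we have $\mu_n\sqrt m\to\infty$ uniformly over these steps. By the left side of (17), $s$ crosses the whole strip during this period. Its steps are at most one, so it visits $|s-T_{j+1}|\le1$. It then tends to infinity.

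We can thus choose $T_{j+1}$ so that $\mathbb P[\mathcal A_j\setminus\mathcal A_{j+1}]\le\delta2^{-j-1}$. The run on $F$ agrees with the run on $F_j$ until $s$ reaches $T_{j+1}-4$. On $\bigcap_j\mathcal A_j$, it therefore has $\partial_yF(x_n)\ge1/4$ infinitely often.

**Part (b).** We spend the height gained in Theorem 1 on a third, noiseless coordinate $t$. Define $h$ by $h(0)=0$ and
$$h'(t)=-\frac1{1+t^2}-\sum_{j\ge1}b\big(t-e^{j^2}\big).$$
The iterates $t_n$ on $h$, started at zero, are deterministic. They increase to infinity with steps of at most one. Hence $|h'(t_n)|\ge1$ infinitely often, and $h(t_n)\ge-C-C\sqrt{\ln n}$.

On the event of Theorem 1, we therefore have $F(s_n,y_n)+h(t_n)+C_0\ge1$ for all $n$, for a deterministic $C_0$. Let $\Gamma$ be smooth, equal to the identity on $[0,\infty)$ and constant on $(-\infty,-1]$. The objective
$$\Gamma\big(F(s,y)+h(t)+C_0\big)$$
with the same noise defines a $(2/\theta)$-smooth problem. On the same event, its iterates are $(s_n,y_n,t_n)$ by induction, and the third component of its gradient is $h'(t_n)$. ∎

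## 6 Proofs of convergence

We may assume $F\ge0$. We only use that the step sizes are adapted and satisfy, for $n\ge2$,
$$\frac c{\sqrt n}\le\eta_{n,i}\le\eta_{n-1,i}\le\frac C{\sqrt{n^\theta+v_{n,i}}}.\tag{18}$$

### 6.1 Technical lemmas

The first lemma is the standard estimate, in the form that we need. Put
$$Q_n=|D_{n-1}g_n|^2+|D_{n-1}m_{n-1}|^2+\operatorname{tr}(D_{n-1}-D_n).$$

**Lemma 6.1 (logarithmic bounds).** *On a $2$-smooth problem, for all $n,N\ge2$,*
$$F(\tilde x_n)\le F(\tilde x_{n-1})-G_n^\top D_{n-1}g_n+CQ_n,\qquad\sum_{n=2}^NQ_n\le C\ln N,\tag{19}$$
$$\mathbb E[F(\tilde x_N)]+\mathbb E\sum_{n=2}^NG_n^\top D_{n-1}G_n\le C\ln N.\tag{20}$$

*Proof.* The first inequality follows from smoothness and (2), using $|e_n|\le C\operatorname{tr}(D_{n-1}-D_n)$ and $|\nabla F(\tilde x_{n-1})-G_n|\le C|D_{n-1}m_{n-1}|$.

For the second, comparison with an integral gives $\sum_{n\le N}g_{n,i}^2/(1+v_{n,i})\le\ln(1+v_{N,i})$, as in Lemma 5.2 of Défossez et al. (2022). With (18), this bounds the first term of $Q_n$. Jensen's inequality gives $|D_nm_n|^2\le(1-\beta_1)\sum_{k\le n}\beta_1^{n-k}|D_kg_k|^2$, which bounds the second. The third telescopes.

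Summing and taking expectations gives (20). ∎

Inequality (19) charges for the noise at every step. Along directions of positive curvature, however, the energy brought by the noise is soon dissipated, and along the other directions the noise brings none. The next lemma makes this precise while the eigenspaces move.

**Lemma 6.2 (noise can only raise the loss slowly).** *Let $p=2+\nu$ with $0<\nu\le1$. Suppose that the gradient of $\Phi:\mathbb R^d\to\mathbb R$, its Hessian, and the $\nu$-Hölder constant of its Hessian are bounded by $L$. There are $r_0,C>0$, depending only on $d$ and $L$, such that the following holds for $0<r\le r_0$ and $0<h\le r^2$. Let*
$$z_n=z_{n-1}-h\big(\nabla\Phi(z_{n-1})+b_n\big)-\sqrt h\,\zeta_n,$$
*where $b_n$ is predictable, $\mathbb E_{n-1}[\zeta_n]=0$, $|b_n|\le L$ and $|\zeta_n|\le L\sqrt h$. Then, for every bounded stopping time $T$,*
$$\mathbb E[\Phi(z_T)]\le\Phi(z_0)+Cr^{1/3}+Ch\,\mathbb E\sum_{n=1}^T\Big(|b_n|^2+r^{2p-2}+\frac{|\zeta_n|^4}{r^2}\Big).$$

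*Proof.* Take $r_0\le1$ with $r_0^2(L+1)\le1/2$, and put $\lambda=r^\nu\ge r$. We maintain a decomposition $z=y+w$ and an anchor $a$ with $|y-a|\le r$. Initially $y=a=z_0$ and $w=0$.

Write $H=\nabla^2\Phi(a)=H_+-H_-$ for the decomposition into positive and negative parts. Let $B=H_++H_-+\lambda I$, and let $\Pi$ be the orthogonal projection onto $\ker H_-$. Dropping the index $n$, we split an iteration into three moves.

1. Replace $w$ by $(I-hB)w$ and $y$ by $y-hU$, where $U=\nabla\Phi(y+w)-Bw+b$.
2. Subtract $\sqrt h\,\Pi\zeta$ from $w$ and $\sqrt h\,(I-\Pi)\zeta$ from $y$.
3. If now $|y-a|>r$, replace $a$ by $y$.

The sum $y+w$ follows the recursion for $z$. An iteration turns $|w|$ into at most $(1-h\lambda)|w|+Lh$, so $|w|\le L/\lambda$ throughout. Hence $h|U|\le Cr$, and $|y-a|\le C_0r$ during the moves, for a constant $C_0\ge1$.

We track the function
$$V=\Phi(y)+6\,w^\top H_-w+\frac{\lambda}{r^2}\Big(K_1|w|^2|y-a|^2+K_2|w|^4\Big),$$
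where $K_1=6\sqrt d\,LC_0$ and $K_2$ is chosen below.

*Move 3.* The map $H\mapsto H_-$ is $1$-Lipschitz in Frobenius norm, since $H_-$ is the projection of $-H$ onto a convex cone. If the anchor moves, the second term of $V$ therefore increases by at most $K_1\lambda|w|^2$. The term containing $K_1$ decreases by at least this amount, so $V$ does not increase.

*Move 1.* By the Hölder condition,
$$U=\nabla\Phi(y)-2H_-w+b+e,\qquad|e|\le C\big(\lambda|w|+|w|^{1+\nu}\big)\le C\lambda\Big(r+\frac{|w|^2}r\Big).$$
By smoothness, $\Phi(y)$ changes by at most
$$-\frac h4|U|^2+\frac h2|U-\nabla\Phi(y)|^2\le-\frac h4|U|^2+6h|H_-w|^2+\frac{3h}2\big(|b|^2+|e|^2\big).$$
Since $B$ commutes with $H_-$ and $H_-\preceq B\preceq I/h$, the second term of $V$ decreases by at least $6h|H_-w|^2$.

The norm of $w$ does not increase, and $|y-a|^2$ increases by at most $Crh|U|$. So the term containing $K_1$ increases by at most
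$$Ch\frac{\lambda|w|^2}r|U|\le\frac h4|U|^2+Ch\frac{\lambda^2|w|^4}{r^2}.$$
Finally, $|w|^4$ decreases by at least $h\lambda|w|^4$. In total, $V$ changes by at most
$$Ch\big(|b|^2+\lambda^2r^2\big)+(C_2-K_2)\,h\frac{\lambda^2|w|^4}{r^2},$$
where $C_2$ does not depend on $K_2$. We take $K_2=C_2+1$.

*Move 2.* First-order terms have conditional mean zero. The second term of $V$ is unchanged, because $H_-\Pi=0$. Within distance $C_0r$ of $a$, the Hessian of $\Phi$ is at most $C\lambda$ on the range of $I-\Pi$. The quartic part of $V$ has a Hessian of norm at most $C\lambda(1+|w|^2/r^2)$ along the move, where $w$ is the value before Move 1. The second-order terms are thus at most
$$Ch\lambda\Big(1+\frac{|w|^2}{r^2}\Big)|\zeta|^2\le h\frac{\lambda^2|w|^4}{r^2}+Ch\Big(\lambda^2r^2+\frac{|\zeta|^4}{r^2}\Big).$$

When we add the three moves, the terms in $|w|^4$ cancel. Since $\lambda^2r^2=r^{2p-2}$,
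$$\mathbb E_{n-1}[V_n]\le V_{n-1}+Ch\Big(|b_n|^2+r^{2p-2}+\frac{\mathbb E_{n-1}|\zeta_n|^4}{r^2}\Big).$$
We have $V_0=\Phi(z_0)$. Since $K_2\lambda/r^2\ge1/r$, we also have
$$\Phi(z)\le\Phi(y)+L|w|\le V+L|w|-|w|^4/r\le V+Cr^{1/3}.$$
Optional stopping completes the proof. ∎

### 6.2 Proof of Theorems 3 and 5

**Freezing the step sizes.** For each large power of two $N$, let
$$r=N^{-1/(2p)},\qquad h=C_3N^{-\theta/2},\qquad\gamma=(\ln N)^{-2},$$
where $C_3$ is chosen so that $D_n\preceq hI$ for $n\ge N$. The assumption $\theta>2/p$ means that $h/r^2$ is a constant times a negative power of $N$.

Split $[N,2N]$ into blocks. A block starting at time $\tau$ ends at the first $n$ for which $\eta_{n,i}<\eta_{\tau,i}/(1+\gamma)$ for some $i$, or at $2N$ if that comes first. The endpoints are stopping times. By (18), there are at most $C\ln^3N$ blocks.

Fix a block and put $D=D_\tau$. Each of its steps $n$ satisfies $D_{n-1}\preceq D\preceq(1+\gamma)D_{n-1}$. Set
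$$z_n=(D/h)^{-1/2}\tilde x_n,\qquad\Phi(z)=F\big((D/h)^{1/2}z\big).$$
Since $D\preceq hI$, the function $\Phi$ has the same derivative bounds as $F$, however ill-conditioned $D$ may be. By (2), $z_n$ satisfies the recursion of Lemma 6.2 with
$$
\begin{aligned}
\sqrt h\,b_n&=D^{-1/2}(D_{n-1}-D)G_n+D^{1/2}\big(G_n-\nabla F(\tilde x_{n-1})\big)-D^{-1/2}\mathbb E_{n-1}[e_n],\\
\zeta_n&=Y_n-\mathbb E_{n-1}[Y_n],\qquad Y_n=D^{-1/2}(D_{n-1}g_n-e_n).
\end{aligned}
$$
These terms are bounded as follows:
$$
\begin{aligned}
|D^{-1/2}(D_{n-1}-D)G_n|^2&\le\gamma^2G_n^\top D_{n-1}G_n,\\
|D^{1/2}(G_n-\nabla F(\tilde x_{n-1}))|^2&\le Ch|D_{n-1}m_{n-1}|^2,\\
|D^{-1/2}e_n|^2&\le C\operatorname{tr}(D_{n-1}-D_n)\le Ch,\\
|D^{-1/2}D_{n-1}g_n|^4&\le dR^2|D_{n-1}g_n|^2\le Ch^2.
\end{aligned}
$$
In particular, $|b_n|\le C$ and $|\zeta_n|\le C\sqrt h$, so the lemma applies. The conditional mean of its $n$-th error term is at most $C\,\mathbb E_{n-1}[\pi_n]$, where
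$$\pi_n=\gamma^2G_n^\top D_{n-1}G_n+\frac h{r^2}\Big(\frac1N+Q_n\Big)+\operatorname{tr}(D_{n-1}-D_n).$$
By Lemma 6.1,
$$\mathbb E\sum_{N<n\le2N}\pi_n\le\frac C{\ln^3N}+CN^{1/p-\theta/2}\ln N .$$
This is summable over powers of two.

**Convergence of the loss.** Let $X_n=F(\tilde x_n)$, let $m$ be large, and let $T\ge m$ be a bounded stopping time. Apply Lemma 6.2 conditionally to the part of each block that lies in $[m,T]$, and sum. This gives
$$\mathbb E_m[X_T]\le X_m+\Lambda_m,\qquad\Lambda_m=C\,\mathbb E_m\sum_{n>m}\pi_n+C\sum_{N\ge m/2}N^{-1/(6p)}\ln^3N,\tag{21}$$
where $N$ ranges over powers of two. The sequence $(\Lambda_m)$ is a non-negative supermartingale whose mean tends to zero, so $\Lambda_m\to0$ almost surely.

Taking $T$ deterministic gives $\sup_n\mathbb E[X_n]<\infty$. By Fatou's lemma, $\liminf X_n<\infty$ almost surely.

Now fix a rational $a>0$. Applying (21) to the truncated first passage time above $a$, and letting the truncation tend to infinity, gives
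$$a\,\mathbb P_m[\limsup_nX_n>a]\le X_m+\Lambda_m .$$
By Lévy's zero–one law, the left side tends to $a$ on the event $\{\limsup X_n>a\}$. So $\liminf X_n\ge a$ almost surely on this event. As $a$ is arbitrary, $X_n$ has a finite limit. Since $|F(x_n)-X_n|\le Cn^{-\theta/2}$, the same conclusions hold for $F(x_n)$.

**Convergence of the gradient.** Let $\theta=1$, so that all step sizes are of order $n^{-1/2}$. Sum (19) over $m<n\le m+\sqrt m$. The sum of the $Q_n$ is $O(m^{-1/2})$. By Lemma 5.1, the sum of the martingale differences $G_n^\top D_{n-1}(g_n-G_n)$ tends to zero almost surely. Since $X_n$ converges, we obtain
$$\frac1{\sqrt m}\sum_{m<n\le m+\sqrt m}|G_n|^2\to0\qquad\text{almost surely.}\tag{22}$$
On the other hand, $|G_{n+1}-G_n|\le C/\sqrt n$. If $|G_{m+1}|\ge a>0$, then $|G_n|\ge a/2$ for the next $ca\sqrt m$ steps. By (22), this happens for only finitely many $m$. Hence $G_n\to0$ almost surely, and in mean square by dominated convergence. This proves Theorem 3.

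**Adagrad.** For each integer $k\ge1$, the step sizes
$$\frac{\alpha}{\sqrt{\max(\epsilon+v_{n,i},\ n^{\theta'}/k)}}$$
satisfy (18) with exponent $\theta'$, so the proof above applies to them. They produce the iterates of Adagrad on the event that Adagrad has $\epsilon+v_{n,i}\ge n^{\theta'}/k$ for all $n$ and $i$. The union of these events over $k$ is the event in Theorem 5. ∎

## 7 Conclusion

The standard guarantee for Adagrad is compatible with a loss that tends to infinity, even on a coercive analytic objective with bounded derivatives and bounded symmetric noise. Moving $\epsilon$ from the sum of the squared gradients to their average restores convergence whenever the Hessian is Hölder continuous. Within the family (1), this is the only choice that always makes the gradient vanish.

Our characterization is complete for the gradient at every order of smoothness, and for the loss when $p\le3$. For $p>3$, we have not determined whether the loss converges in the range $2/p<\theta\le2/3$.

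## References

A. Barakat and P. Bianchi. Convergence and dynamical behavior of the Adam algorithm for nonconvex stochastic optimization. *SIAM Journal on Optimization*, 31(1), 2021.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3), 2000.

M. Besançon and T. Q. Le. On the iterate convergence of AdaGrad for generalized smooth convex optimization. arXiv:2608.00482, 2026.

X. Chen, S. Liu, R. Sun, and M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. *ICLR*, 2019.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022. arXiv:2003.02395.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

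C. Fang, Z. Lin, and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

R. P. Feynman, R. B. Leighton, and M. Sands. *The Feynman Lectures on Physics*, Volume I, Chapter 46. Addison-Wesley, 1963.

S. Gadat and I. Gavra. Asymptotic study of stochastic adaptive algorithms in non-convex landscape. *JMLR*, 23, 2022.

R. Jin, Y. Xing, and X. He. On the convergence of mSGD and AdaGrad for stochastic optimization. *ICLR*, 2022.

R. Jin, X. Wang, and B. Wang. Stability and convergence analysis of AdaGrad for non-convex optimization via novel stopping time-based techniques. arXiv:2409.05023, 2024.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.

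H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.

W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Physics Reports*, 361, 2002.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.

T. Yang, Q. Lin, and Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.

F. Zou, L. Shen, Z. Jie, W. Zhang, and W. Liu. A sufficient condition for convergences of Adam and RMSProp. *CVPR*, 2019.
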